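\documentclass[numbers,preprint,12pt]{elsarticle}
\journal{}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PSH}{\mathrm{PSH}_{\bb{m}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A correlation inequality for Gaussian analytic discs in arbitrary pseudoconvex sets, and complex product inequalities \\ for mixed-sign exponents}
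\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a power series with values in $\CC^p$ whose constant term is deterministic and whose other coefficients are independent centered complex Gaussian vectors. We prove that the events that it maps a closed disc (inside its disc of convergence) into given pseudoconvex open sets are positively correlated. The sets need not be convex or symmetric, and for $p=1$ they are arbitrary open sets. This follows from a Gaussian correlation inequality, with equality cases, for sublevel sets of plurisubharmonic functions that are invariant under a common unitary circle action with positive weights. For complex Gaussian laws invariant under the action, we deduce lower and upper product inequalities for mixed-sign powers of quasi-homogeneous polynomials. We also show that a closed subgroup of $U(d)$, acting on at least $d$ independent standard Gaussian vectors, supports the correlation inequality if and only if it contains such a circle.
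\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Gaussian product inequality (GPI) compares $\EE[\prod_i |X_i|^{2\nu_i}]$ with $\prod_i \EE[|X_i|^{2\nu_i}]$ for a real centered Gaussian vector $\bb{X}$. The first quantity is the larger one when all the exponents are negative, by \citet{Wei}, and when they are all positive, by the recent theorem of \citet{OG}; see \citet{Wang} for Wishart and quaternionic versions. For exponents of both signs, \citet{LOS} proved a lower bound involving a Schur complement, together with the upper bound
\begin{equation}\label{eq:LOS}
\EE\left[\prod_{j\in \mathcal{J}} |X_j|^{-2\nu_j} \times \psi((X_i)_{i\notin \mathcal{J}})\right] \leq \EE\left[\prod_{j\in \mathcal{J}} |X_j|^{-2\nu_j}\right] \times \EE\left[\psi((X_i)_{i\notin \mathcal{J}})\right]
\end{equation}
for convex $\psi$ and $\nu_j\in[0,1/2)$. Their method writes the weighted law as a mixture of Gaussian laws. It therefore relies on the negative powers being powers of linear forms, and a product of positive powers has to be replaced by a convex majorant.

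Inequalities of this kind are closely tied to the Gaussian correlation inequality of \citet{Royen}, which states that
\begin{equation}\label{eq:GCI}
\gamma(K\cap L)\geq \gamma(K)\,\gamma(L)
\end{equation}
for every centered Gaussian measure $\gamma$ and all symmetric convex sets $K,L$. \citet{ERR} derived the GPI for negative exponents from \eqref{eq:GCI}, and \eqref{eq:LOS} is related in the same way to the convex/log-concave inequality of \citet{Harge}. Recent extensions of \eqref{eq:GCI} include:
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item \citet{NT}: convex sets with Gaussian barycenter at the origin, with equality cases;
\item \citet{MNT}: a strengthening that involves the sum $K+L$;
\item \citet{Courtade}: tilted and entropic versions.
\end{enumerate}
The sets in all these results are convex, whereas the sublevel sets of the modulus of a nonlinear polynomial rarely are.

Over the complex numbers, plurisubharmonicity is the natural substitute for convexity. The closest earlier result is due to \citet{BCE}, who generalized the complex GPI of \citet{Arias}. They showed that two plurisubharmonic (psh) functions of moderate growth have nonnegative covariance under a complex Gaussian law, provided that one of them is invariant under $\bb{z}\mapsto e^{i\theta}\bb{z}$. Their theorem concerns the functions themselves, so it does not reach sublevel sets or negative powers. It also requires all the coordinates to rotate at the same speed.

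The present paper proves \eqref{eq:GCI} for sublevel sets of psh functions when the coordinates rotate at arbitrary positive integer speeds (Theorem~\ref{thm:main}). Unequal speeds are what occurs for a power series: rotating the variable turns the $k$th coefficient at speed $k$. The required symmetry is then supplied by the variable, and none is needed in the target space. For example, let $F(\zeta)=\sum_{k\geq 1}c_kZ_k\zeta^k$, where $\sum_k|c_k|<\infty$ and the $Z_k$ are independent standard complex Gaussian variables. If $\Delta$ is the closed unit disc, then
\begin{equation}\label{eq:planar}
\PP\big(F(\Delta)\cap (A\cup B)=\emptyset\big)\geq \PP\big(F(\Delta)\cap A=\emptyset\big)\,\PP\big(F(\Delta)\cap B=\emptyset\big)
\end{equation}
for \emph{all} closed sets $A,B\subset\CC$. Theorem~\ref{thm:discs} gives the version for pseudoconvex sets in any dimension. Theorem~\ref{thm:mixed} gives complex counterparts of both bounds in \citep{LOS}, which apply to nonlinear polynomials and need no convex majorant. Theorem~\ref{thm:groups} shows that, for samples of size at least the dimension, no other compact group of linear symmetries can replace the circle.

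The proof keeps the mixture viewpoint of \citep{LOS}, in a weaker form. The weighted laws considered here are in general not Gaussian mixtures. Nevertheless, we represent them by random polynomial curves in such a way that their second moments are averages of inverse matrices, as they would be for a Gaussian mixture (Proposition~\ref{prop:curves}).

Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs. Four auxiliary lemmas are proved in \ref{app:lemmas}.

\section{Results}\label{sec:results}

Throughout, complex Gaussian vectors are circularly symmetric, and $\gamma_d$ is the standard complex Gaussian measure, with density $\pi^{-d}e^{-|\bb{z}|^2}$ on $\CC^d$. Fix weights $\bb{m}=(m_1,\ldots,m_d)\in\N^d$, where $\N=\{1,2,\ldots\}$, and write
\[
\lambda\cdot\bb{z}=(\lambda^{m_1}z_1,\ldots,\lambda^{m_d}z_d),\qquad \lambda\in\CC,~\bb{z}\in\CC^d.
\]
A function $u$ is \emph{invariant} if $u(e^{i\theta}\cdot\bb{z})=u(\bb{z})$ for all $\theta\in\R$ and $\bb{z}\in\CC^d$. Let $\PSH$ be the set of invariant psh functions on $\CC^d$ that are not identically $-\infty$. A set is \emph{admissible} if it equals $\{u<a\}$ or $\{u\leq a\}$ for some $u\in\PSH$ and $a\in\R$. A polynomial $P$ is \emph{quasi-homogeneous} if $P(\lambda\cdot\bb{z})=\lambda^kP(\bb{z})$ for some integer $k\geq0$; if moreover $P\neq0$, then $\log|P|\in\PSH$.

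\begin{theorem}[Correlation inequality]\label{thm:main}
Let $K,L\subset\CC^d$ be admissible for the same weights $\bb{m}\in\N^d$. Let $\bb{Z},\bb{Z}'\sim\gamma_d$ be independent, and set $Z_j^{(t)}=t^{m_j}Z_j+(1-t^{2m_j})^{1/2}Z_j'$. Then $t\mapsto\PP(\bb{Z}\in K,\,\bb{Z}^{(t)}\in L)$ is nondecreasing on $[0,1]$. In particular,
\begin{equation}\label{eq:main}
\gamma_d(K\cap L)\geq\gamma_d(K)\,\gamma_d(L).
\end{equation}
Equality holds in \eqref{eq:main} if and only if there is a complex subspace $\mathcal{V}\subset\CC^d$ such that, up to null sets, $\ind_K$ depends only on the orthogonal projection onto $\mathcal{V}$ and $\ind_L$ depends only on the orthogonal projection onto $\mathcal{V}^{\perp}$.
\end{theorem}

The next theorem places no symmetry assumption on the sets. Recall that an open subset of $\CC^p$ is \emph{pseudoconvex} if it has a continuous psh exhaustion function. Write $\Delta_r=\{\zeta\in\CC:|\zeta|\leq r\}$.

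\begin{theorem}[Gaussian analytic discs]\label{thm:discs}
Let $\Omega_1,\ldots,\Omega_q\subset\CC^p$ be pseudoconvex open sets, and let $r_1,\ldots,r_q\in(0,r]$. Let
\[
\bb{F}(\zeta)=\bb{a}+\sum_{k\geq1}\zeta^kA_k\bb{Z}_k,
\]
where $\bb{a}\in\CC^p$ and $A_k\in\CC^{p\times p}$ are deterministic, $\sum_k\|A_k\|r^k<\infty$, and the $\bb{Z}_k\sim\gamma_p$ are independent. Then the events $\mathcal{A}_j=\{\bb{F}(\Delta_{r_j})\subset\Omega_j\}$ satisfy, for every $\mathcal{J}\subset\{1,\ldots,q\}$,
\begin{equation}\label{eq:discs}
\PP\left(\bigcap_{j=1}^q\mathcal{A}_j\right)\geq\PP\left(\bigcap_{j\in\mathcal{J}}\mathcal{A}_j\right)\PP\left(\bigcap_{j\notin\mathcal{J}}\mathcal{A}_j\right).
\end{equation}
\end{theorem}

\begin{remark}
Every open subset of $\CC$ is pseudoconvex, so Theorem~\ref{thm:discs} contains \eqref{eq:planar}. The constant term, which has weight zero, cannot be allowed to be Gaussian: for $F\equiv Z_0\sim\gamma_1$, two disjoint half-planes violate \eqref{eq:discs}.
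\end{remark}

We now return to mixed-sign exponents. Nonincreasing functions of elements of $\PSH$ play the role of the negative powers, and nonnegative psh functions play the role of the positive powers. Expectations are taken in $[0,\infty]$, with $0\times\infty=0$.

\begin{theorem}[Mixed-sign bounds]\label{thm:mixed}
Let $\bb{Z}$ be a centered complex Gaussian vector in $\CC^d$ with positive definite covariance matrix $\Sigma=(\sigma_{jk})$, where $\sigma_{jk}=0$ whenever $m_j\neq m_k$. Let $u_1,\ldots,u_q\in\PSH$, let $f_1,\ldots,f_q:\R\to[0,\infty)$ be nonincreasing, and set $h=\prod_jf_j\circ u_j$. Let $\psi$ be a nonnegative psh function on $\CC^d$, not necessarily invariant.
\begin{enumerate}[(i)]
\item We have $\EE[h(\bb{Z})]\geq\prod_j\EE[f_j(u_j(\bb{Z}))]$. Also, $\EE[v(\bb{Z})\psi(\bb{Z})]\geq\EE[v(\bb{Z})]\,\EE[\psi(\bb{Z})]$ for every nonnegative $v\in\PSH$.
\item We have $\EE[h(\bb{Z})\psi(\bb{Z})]\leq\EE[h(\bb{Z})]\,\EE[\psi(\bb{Z})]$.
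\item Suppose that $u_1,\ldots,u_q$ depend only on the coordinates indexed by a nonempty set $\mathcal{J}$, and let $\bb{Z}^{\circ}=\bb{Z}-\EE[\bb{Z}\mid\bb{Z}_{\mathcal{J}}]$. Then $\EE[h(\bb{Z})\psi(\bb{Z})]\geq\EE[h(\bb{Z})]\,\EE[\psi(\bb{Z}^{\circ})]$.
\end{enumerate}
\end{theorem}

The coordinates of $\bb{Z}^{\circ}$ indexed by $\mathcal{J}$ vanish, and the others have the Schur complement $\Sigma/\Sigma_{\mathcal{J}\mathcal{J}}$ as covariance matrix, as in \citep[Theorem~1]{LOS}.

\begin{corollary}\label{cor:products}
Let $\bb{Z}$, $\mathcal{J}$ and $\bb{Z}^{\circ}$ be as in Theorem~\ref{thm:mixed}, where $\mathcal{J}=\{1,\ldots,d\}$ is allowed. Let $(P_j)$ and $(Q_i)$ be finite families of nonzero quasi-homogeneous polynomials, with the $P_j$ depending only on $\bb{z}_{\mathcal{J}}$. Then, for all $\nu_j,\eta_i\in(0,\infty)$,
\[
\begin{aligned}
\prod_j\EE\left[|P_j(\bb{Z})|^{-2\nu_j}\right]\prod_i\EE\left[|Q_i(\bb{Z}^{\circ})|^{2\eta_i}\right]
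&\leq\EE\left[\prod_j|P_j(\bb{Z})|^{-2\nu_j}\prod_i|Q_i(\bb{Z})|^{2\eta_i}\right]\\
&\leq\EE\left[\prod_j|P_j(\bb{Z})|^{-2\nu_j}\right]\EE\left[\prod_i|Q_i(\bb{Z})|^{2\eta_i}\right].
\end{aligned}
\]
\end{corollary}

With $m_k=k$, the corollary applies for instance to the Taylor coefficients of $\exp(\sum_kZ_k\zeta^k/\sqrt{k})$, which are quasi-homogeneous but, from the second one on, not homogeneous.

\begin{remark}
The upper bound has no real analogue, even for linear forms. Let $X,Y$ be independent standard real Gaussian variables and let $\nu\in(0,1/2)$. For small $\varepsilon>0$,
\[
\frac{\EE[|X|^{-2\nu}(Y+\varepsilon X)^2(Y-\varepsilon X)^2]}{\EE[|X|^{-2\nu}]}=3-2(1-2\nu)\varepsilon^2+O(\varepsilon^4)
\]
exceeds $\EE[(Y+\varepsilon X)^2(Y-\varepsilon X)^2]=3-2\varepsilon^2+3\varepsilon^4$.
\end{remark}

It is natural to ask which other symmetries could be used in Theorem~\ref{thm:main}. A \emph{positive circle} is a group $\{e^{i\theta A}:\theta\in\R\}$, where $A$ is a Hermitian matrix whose eigenvalues are positive integers.

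\begin{theorem}[Classification of symmetries]\label{thm:groups}
Let a closed subgroup $G\subset U(d)$ act on $\CC^{d\times n}$ by left multiplication. Assume that $n\geq d$, or that $n\geq1$ and the identity component of $G$ is abelian. The following are equivalent:
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item $\gamma_{dn}(u\leq a,\,v\leq b)\geq\gamma_{dn}(u\leq a)\,\gamma_{dn}(v\leq b)$ for all $G$-invariant psh functions $u,v$ on $\CC^{d\times n}$ and all $a,b\in\R$;
\item every $G$-invariant holomorphic polynomial on $\CC^{d\times n}$ is constant;
\item $G$ contains a positive circle.
\end{enumerate}
\end{theorem}

\begin{remark}
The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) hold for every $n$. We do not know whether (b) implies (a) when $n<d$ and the identity component is nonabelian. Nor do we know whether \eqref{eq:main} holds when $K$ and $L$ are admissible for different weights.
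\end{remark}

The last result is the representation on which Theorem~\ref{thm:main} rests. Let $\mathcal{E}$ be the space of smooth real invariant functions on $\CC^d$ whose derivatives of every order have at most polynomial growth. For $W\in\mathcal{E}$, put
\[
\mathcal{D}W=\sum_{j=1}^dm_jz_j\frac{\partial W}{\partial z_j},\qquad \mathcal{L}W=\left(\frac{\partial^2W}{\partial\bar{z}_j\partial z_k}\right)_{1\leq j,k\leq d}.
\]
Invariance makes $\mathcal{D}W$ real. Let $\mathcal{C}$ (resp.\ $\mathcal{S}$) be the space of maps $\CC^2\to\CC^d$ whose $j$th component is a homogeneous polynomial of degree $m_j$ (resp.\ $m_j-1$). Both spaces carry the inner product of $L^2(\sigma;\CC^d)$, where $\sigma$ is the uniform probability measure on the unit sphere $\mathbb{S}^3\subset\CC^2$.

The space $\mathcal{S}$ has dimension $N=m_1+\cdots+m_d$. An orthonormal basis $e_1,\ldots,e_N$ is obtained by placing a normalized monomial $\omega_1^{m_j-k}\omega_2^{k-1}$, $1\leq k\leq m_j$, in the $j$th component and zeros elsewhere. For $W\in\mathcal{E}$ and $C\in\mathcal{C}$, define a real number and an $N\times N$ Hermitian matrix by
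\[
\widehat{W}(C)=\int(W+\mathcal{D}W)(C(\omega))\,\rd\sigma(\omega),\qquad
T_W(C)_{ab}=\int e_a(\omega)^*\,\mathcal{L}W(C(\omega))\,e_b(\omega)\,\rd\sigma(\omega).
\]
Note that $\mathcal{L}W\succeq cI_d$ everywhere implies $T_W\succeq cI_N$.

\begin{proposition}\label{prop:curves}
Let $\varphi\in\mathcal{E}$ satisfy $\mathcal{L}\varphi\succeq cI_d$ for some $c>0$. Then $e^{-\varphi}$ and $\det(T_{\varphi})e^{-\widehat{\varphi}}$ are Lebesgue integrable on $\CC^d$ and $\mathcal{C}$, respectively. Let $\mu$ and $\widehat{\mu}$ be the probability measures with densities proportional to these functions. If $C\sim\widehat{\mu}$, then $C(\omega)\sim\mu$ for every $\omega\in\mathbb{S}^3$. Moreover,
\begin{equation}\label{eq:representation}
\int\mathcal{D}W\,\rd\mu=\int\tr(T_{\varphi}^{-1}T_W)\,\rd\widehat{\mu},\qquad W\in\mathcal{E}.
\end{equation}
\end{proposition}

\section{Proofs}\label{sec:proofs}

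We prove Proposition~\ref{prop:curves} first. Theorem~\ref{thm:main} is then obtained by differentiating along a path of covariance matrices, and \eqref{eq:representation} reduces the sign of the derivative to a Schur-complement computation. Interpolating the covariance, and expressing the derivative in a space with more Gaussian degrees of freedom, are ideas from \citet{Royen}. The fiber integral \eqref{eq:fiber} below is an instance of the localization formula of \citet{DH}, for the circle that rotates the source of a polynomial curve; this action is familiar from the work of \citet{Givental}. We give a direct proof by integration by parts.

\begin{proof}[\bf Proof of Proposition~\ref{prop:curves}]
\emph{Step 1: Integrability.} If $W\in\mathcal{E}$ is psh, then $W\circ C$ is subharmonic on $\CC^2$. Its mean $\alpha(\rho)$ over the sphere of radius $\sqrt{\rho}$ is therefore nondecreasing, with $\alpha(0)=W(\bb{0})$. Since $C(\sqrt{\rho}\,\omega)=\sqrt{\rho}\cdot C(\omega)$, we get $\widehat{W}(C)=\alpha(1)+\alpha'(1)\geq W(\bb{0})$. The function $\varphi_0(\bb{z})=|\bb{z}|^2$ has $\widehat{\varphi}_0(C)=\sum_j(1+m_j)\|C_j\|^2$. Taking $W=\varphi-c\varphi_0$ gives
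\begin{equation}\label{eq:decay}
\widehat{\varphi}(C)\geq\varphi(\bb{0})+c\|C\|^2.
\end{equation}
All the factors that multiply $e^{-\widehat{\varphi}}$ in the integrals below are smooth and have polynomial growth, as do their derivatives. Thus \eqref{eq:decay} justifies the integrations by parts and the differentiation under the integral sign.

\emph{Step 2: Differential identities.} Every $C\in\mathcal{C}$ can be written uniquely as
\[
C(\omega)=\omega_1\cdot\bb{z}+\omega_2\sum_{a=1}^Ns_ae_a(\omega),\qquad \bb{z}=C(1,0)\in\CC^d,\quad\bb{s}\in\CC^N,
\]
and we use $(\bb{z},\bb{s})$ as linear coordinates on $\mathcal{C}$. By the choice of the basis, $\partial(\omega_2e_a)/\partial\omega_2=k_ae_a$ for a positive integer $k_a$. For $W\in\mathcal{E}$, let
\[
\beta_b^W(\bb{z},\bb{s})=\int\frac{1}{\bar{\omega}_2}\sum_{j=1}^d\frac{\partial W}{\partial z_j}(C(\omega))\,(e_b(\omega))_j\,\rd\sigma(\omega).
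\]
The factor $1/\bar{\omega}_2$ is integrable because $|\omega_2|^2$ is uniform on $[0,1]$ under $\sigma$. Differentiating in $\bar{s}_a$ produces a factor $\bar{\omega}_2$, so
\begin{equation}\label{eq:jacobian}
\frac{\partial\beta_b^W}{\partial\bar{s}_a}=(T_W)_{ab}.
\end{equation}
Next, $g=W\circ C$ satisfies $g(e^{i\theta}\omega)=g(\omega)$. Euler's identity gives $\omega_1\partial g/\partial\omega_1+\omega_2\partial g/\partial\omega_2=(\mathcal{D}W)\circ C$, and we have $\partial C/\partial\omega_2=\sum_bk_bs_be_b$. Lemma~\ref{lem:sphere} therefore yields the first of the identities
\begin{equation}\label{eq:moment}
\widehat{W}=W(\bb{z})+\sum_bk_bs_b\beta_b^W,\qquad\frac{\partial\widehat{W}}{\partial\bar{s}_a}=\sum_b(T_W)_{ab}k_bs_b.
\end{equation}
The second follows from the first and \eqref{eq:jacobian}.

\emph{Step 3: Integration by parts.} By \eqref{eq:jacobian}, $T_{\varphi}$ is a Jacobian matrix with respect to the commuting derivations $\partial/\partial\bar{s}_a$. Its adjugate thus satisfies Piola's identity, $\sum_a\partial(\adj T_{\varphi})_{ba}/\partial\bar{s}_a=0$ for each $b$. Combining this with \eqref{eq:jacobian} and \eqref{eq:moment}, we find that
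\[
\begin{aligned}
\sum_{a,b}\frac{\partial}{\partial\bar{s}_a}\left\{\beta_b^W(\adj T_{\varphi})_{ba}\,e^{-\widehat{\varphi}}\right\}
&=\Big\{\tr(\adj(T_{\varphi})T_W)-\det(T_{\varphi})\sum_bk_bs_b\beta_b^W\Big\}e^{-\widehat{\varphi}}\\
&=\left\{\tr(T_{\varphi}^{-1}T_W)-\widehat{W}+W(\bb{z})\right\}\det(T_{\varphi})e^{-\widehat{\varphi}}.
\end{aligned}
\]
Hence, for every $\bb{z}\in\CC^d$ and $W\in\mathcal{E}$,
\begin{equation}\label{eq:parts}
\int_{\CC^N}\left\{\tr(T_{\varphi}^{-1}T_W)-\widehat{W}+W(\bb{z})\right\}\det(T_{\varphi})e^{-\widehat{\varphi}}\,\rd\bb{s}=0.
\end{equation}

\emph{Step 4: The marginal law.} Let $\varphi_{\tau}=(1-\tau)\varphi_0+\tau\varphi$ for $\tau\in[0,1]$, so that $\mathcal{L}\varphi_{\tau}\succeq\min(1,c)I_d$. By \eqref{eq:parts}, applied to $\varphi_{\tau}$ with $W=\varphi-\varphi_0$, the derivative in $\tau$ of
\[
e^{\varphi_{\tau}(\bb{z})}\int_{\CC^N}\det(T_{\varphi_{\tau}})e^{-\widehat{\varphi}_{\tau}}\,\rd\bb{s}
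\]
vanishes. At $\tau=0$, we have $T_{\varphi_0}=I_N$. As $\widehat{\varphi}_0$ is real, \eqref{eq:moment} then shows that $\widehat{\varphi}_0=|\bb{z}|^2+\sum_ak_a|s_a|^2$. Therefore,
\begin{equation}\label{eq:fiber}
\int_{\CC^N}\det(T_{\varphi})e^{-\widehat{\varphi}}\,\rd\bb{s}=\frac{\pi^N}{k_1\cdots k_N}\,e^{-\varphi(\bb{z})}.
\end{equation}
It follows that $e^{-\varphi}$ is integrable and that $C(1,0)\sim\mu$ when $C\sim\widehat{\mu}$.

\emph{Step 5: Conclusion.} Composition with a matrix $O\in U(2)$ acts unitarily on $\mathcal{C}$ and on $\mathcal{S}$. We have $\widehat{\varphi}(C\circ O)=\widehat{\varphi}(C)$, and $T_{\varphi}(C\circ O)$ is unitarily conjugate to $T_{\varphi}(C)$. So $\widehat{\mu}$ is $U(2)$-invariant, and $C(\omega)\sim\mu$ for every $\omega\in\mathbb{S}^3$. By Fubini's theorem,
\[
\int\{\widehat{W}(C)-W(C(1,0))\}\,\rd\widehat{\mu}(C)=\int(W+\mathcal{D}W)\,\rd\mu-\int W\,\rd\mu=\int\mathcal{D}W\,\rd\mu.
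\]
Integrating \eqref{eq:parts} over $\bb{z}$ now gives \eqref{eq:representation}.
\end{proof}

From now on, $\mathcal{F}$ denotes the closure in $L^2(\gamma_d)$ of the set of functions $e^{-U}$, where $U\in\mathcal{E}$ is nonnegative and psh. Its elements are invariant and take values in $[0,1]$, and it is closed under products and almost everywhere limits. By Lemma~\ref{lem:approximation}, it contains the indicators of admissible sets. We prove Theorem~\ref{thm:main} with $\ind_K,\ind_L$ replaced by any $f,g\in\mathcal{F}$. In particular, \eqref{eq:main} also holds for finite intersections of admissible sets.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $\Phi(t)=\EE[f(\bb{Z})g(\bb{Z}^{(t)})]$. For fixed $t$, this is a continuous bilinear form in $f,g\in L^2(\gamma_d)$. To prove monotonicity, we may thus assume that $f=e^{-U}$ and $g=e^{-V}$, with $U,V\in\mathcal{E}$ nonnegative and psh. Then $\Phi$ is positive and continuous on $[0,1]$, and it suffices to show that $\Phi'(t)\geq0$ for $t\in(0,1)$.

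We work in $\CC^{2d}$ with the weights $(\bb{m},\bb{m})$, and let $M$ be the diagonal matrix of these weights. The covariance matrix of $(\bb{Z},\bb{Z}^{(t)})$ is
\[
S=\begin{bmatrix}I_d&R\\R&I_d\end{bmatrix},\qquad R=\diag(t^{m_1},\ldots,t^{m_d}).
\]
It commutes with $M$ and satisfies $t\,\rd S/\rd t=M(S-I)$. With $H=S^{-1}$ and $B=H^2-H$, it follows that $t\,\rd H/\rd t=MB$. For $\bb{w}=(\bb{x},\bb{y})\in\CC^{2d}$, let
\[
\varphi(\bb{w})=\bb{w}^*H\bb{w}+U(\bb{x})+V(\bb{y}),\qquad W(\bb{w})=\bb{w}^*B\bb{w}.
\]
Both functions are invariant, $\mathcal{L}\varphi\succeq H\succ0$, and $\mathcal{D}W=\bb{w}^*MB\bb{w}$. Since $\Phi(t)=\pi^{-2d}\det(H)\int e^{-\varphi}\,\rd\bb{w}$, Proposition~\ref{prop:curves} gives
\begin{equation}\label{eq:derivative}
\frac{t\Phi'(t)}{\Phi(t)}=\tr(MBS)-\int\mathcal{D}W\,\rd\mu=\tr(MBS)-\int\tr(T_{\varphi}^{-1}T_W)\,\rd\widehat{\mu}.
\end{equation}

A matrix $A$ that commutes with $M$ acts on $\mathcal{S}$ by pointwise multiplication; let $\widetilde{A}$ be the matrix of this action. The map $A\mapsto\widetilde{A}$ preserves the identity, products and adjoints. Each coordinate of weight $k$ contributes $k$ basis vectors to $\mathcal{S}$, so $\tr(\widetilde{A})=\tr(MA)$. List first the basis vectors that belong to the $\bb{x}$-coordinates, and then those of the $\bb{y}$-coordinates in the same order. Then
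\[
\widetilde{S}=\begin{bmatrix}I&\widetilde{R}\\\widetilde{R}&I\end{bmatrix},\qquad T_W=\widetilde{B}=\widetilde{H}^2-\widetilde{H},\qquad T_{\varphi}(C)=\widetilde{H}+D(C),
\]
where $\widetilde{R}$ is a real diagonal matrix and $\widetilde{H}=\widetilde{S}^{-1}\succ0$. The matrix $D(C)$ is block diagonal because $U$ depends only on $\bb{x}$ and $V$ only on $\bb{y}$. It is nonnegative definite because $U$ and $V$ are psh. Thus \eqref{eq:derivative} becomes
\[
\frac{t\Phi'(t)}{\Phi(t)}=\int\tr\left[(\widetilde{H}^2-\widetilde{H})\{\widetilde{S}-(\widetilde{H}+D(C))^{-1}\}\right]\rd\widehat{\mu}(C).
\]
The integrand is nonnegative by Lemma~\ref{lem:trace}. This proves the monotonicity, and comparing $t=1$ with $t=0$ gives \eqref{eq:main}.

We turn to the equality case, for general $f,g\in\mathcal{F}$. The stated condition is sufficient by independence. Conversely, suppose that equality holds, so that $\Phi$ is constant. Let $\mathcal{V}_k$ be the span of the coordinate vectors of weight $k$, and choose orthonormal coordinates in each $\mathcal{V}_k$. Let $(H_{\bb{\alpha}\bb{\beta}})$ be the orthonormal basis of $L^2(\gamma_d)$ formed by the complex Hermite polynomials, where $H_{\bb{\alpha}\bb{\beta}}$ has leading monomial $\bb{z}^{\bb{\alpha}}\bar{\bb{z}}^{\bb{\beta}}$. With $\langle\bb{\alpha}\rangle=\sum_jm_j\alpha_j$, we have
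\[
\EE[H_{\bb{\alpha}\bb{\beta}}(\bb{Z}^{(t)})\mid\bb{Z}]=t^{\langle\bb{\alpha}\rangle+\langle\bb{\beta}\rangle}H_{\bb{\alpha}\bb{\beta}}(\bb{Z}),\qquad
H_{\bb{\alpha}\bb{\beta}}(e^{i\theta}\cdot\bb{z})=e^{i\theta(\langle\bb{\alpha}\rangle-\langle\bb{\beta}\rangle)}H_{\bb{\alpha}\bb{\beta}}(\bb{z}),
\]
the first identity being Mehler's formula. By invariance, the Hermite coefficients $f_{\bb{\alpha}\bb{\beta}}$ and $g_{\bb{\alpha}\bb{\beta}}$ vanish unless $\langle\bb{\alpha}\rangle=\langle\bb{\beta}\rangle$. The vanishing of the coefficient of $t^{2k}$ in $\Phi$ therefore reads
\begin{equation}\label{eq:Hermite}
\sum_{\langle\bb{\alpha}\rangle=\langle\bb{\beta}\rangle=k}f_{\bb{\alpha}\bb{\beta}}\,\overline{g_{\bb{\alpha}\bb{\beta}}}=0,\qquad k\geq1.
\end{equation}

We show by induction on $k$ that the coordinates in $\mathcal{V}_k$ can be chosen so that each of them is absent from $f$ or from $g$. Suppose that this has been done for all the weights below $k$. Every term of \eqref{eq:Hermite} that involves a coordinate of weight below $k$ is then zero. The other terms come from the polynomials $z_j\bar{z}_l-\delta_{jl}$ with $m_j=m_l=k$. Hence \eqref{eq:Hermite} says that $\tr(\Gamma_f\Gamma_g)=0$, where $\Gamma_f$ is the $\mathcal{V}_k$-block of $\int(I_d-\bb{z}\bb{z}^*)f\,\rd\gamma_d$, and $\Gamma_g$ is defined likewise.

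Both matrices are nonnegative definite by Lemma~\ref{lem:rigidity}, so their ranges are orthogonal. Thus $\mathcal{V}_k$ has an orthonormal basis in which every vector lies in $\ker\Gamma_f$ or in $\ker\Gamma_g$, and the second assertion of Lemma~\ref{lem:rigidity} completes the induction. Finally, let $\mathcal{V}^{\perp}$ be the span of the coordinate directions that are absent from $f$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:discs}]
We may assume that $\bb{a}\in\Omega_j$ for all $j$, since otherwise both sides vanish. Suppose first that $A_k=0$ for $k>n$. For $\bb{z}=(\bb{z}_1,\ldots,\bb{z}_n)\in\CC^{pn}$, let $\bb{F}_{\bb{z}}(\zeta)=\bb{a}+\sum_{k\leq n}\zeta^kA_k\bb{z}_k$. Give the weight $k$ to the coordinates of $\bb{z}_k$, so that $\bb{F}_{\lambda\cdot\bb{z}}(\zeta)=\bb{F}_{\bb{z}}(\lambda\zeta)$. The exit radius
\[
\rho_j(\bb{z})=\inf\{|\zeta|:\bb{F}_{\bb{z}}(\zeta)\notin\Omega_j\}\in(0,\infty]
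\]
is then invariant, and $\mathcal{A}_j$ corresponds to the set $\{\rho_j>r_j\}$. We claim that this set is admissible. This is clear if $\rho_j\equiv\infty$, so assume otherwise.

The open set $\mathcal{O}=\{(\bb{z},\zeta):\bb{F}_{\bb{z}}(\zeta)\in\Omega_j\}$ is pseudoconvex, being the preimage of a pseudoconvex set under an entire map. It contains $\CC^{pn}\times\{0\}$. Let $\delta_l(\bb{z})$ be the distance from $(\bb{z},0)$ to the complement of $\mathcal{O}$ for the norm $\max(l|\bb{z}|,|\zeta|)$. In a pseudoconvex set, minus the logarithm of the distance to the complement is psh for every norm \citep[Theorem~2.6.7]{HormanderBook}. So $-\log\delta_l$ is psh. Since the complement of $\mathcal{O}$ is closed, $\delta_l$ increases to $\rho_j$ as $l\to\infty$. Hence $-\log\rho_j\in\PSH$, which proves the claim. Inequality \eqref{eq:discs} now follows from \eqref{eq:main} for finite intersections of admissible sets.

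In general, $\sum_k\|A_k\|\,|\bb{Z}_k|\,r^k$ has finite mean, so the partial sums $\bb{F}_n$ converge to $\bb{F}$ uniformly on $\Delta_r$, almost surely. Let $\phi_j$ be a continuous psh exhaustion of $\Omega_j$. The set $\Omega_j^l=\{\phi_j<l\}$ is relatively compact in $\Omega_j$, and it is pseudoconvex, with exhaustion $1/(l-\phi_j)$. Put
\[
\mathcal{A}_j^l=\{\bb{F}(\Delta_{r_j})\subset\Omega_j^l\},\qquad\mathcal{A}_j^{l,n}=\{\bb{F}_n(\Delta_{r_j})\subset\Omega_j^l\}.
\]
Up to null sets, $\mathcal{A}_j^l\subset\liminf_n\mathcal{A}_j^{l,n}$ and $\limsup_n\mathcal{A}_j^{l,n}\subset\mathcal{A}_j$. By Fatou's lemma and the polynomial case,
\[
\PP\left(\bigcap_{j=1}^q\mathcal{A}_j\right)\geq\limsup_{n\to\infty}\PP\left(\bigcap_{j=1}^q\mathcal{A}_j^{l,n}\right)\geq\PP\left(\bigcap_{j\in\mathcal{J}}\mathcal{A}_j^l\right)\PP\left(\bigcap_{j\notin\mathcal{J}}\mathcal{A}_j^l\right).
\]
Since $\bb{F}(\Delta_{r_j})$ is compact, $\mathcal{A}_j^l$ increases to $\mathcal{A}_j$ as $l\to\infty$. This gives \eqref{eq:discs}.
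\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mixed}]
The matrix $\Sigma^{1/2}$ commutes with the circle action, so in (i) and (ii) we may assume that $\Sigma=I_d$. We may also assume there that $\psi\in\PSH$. Indeed, the average of $\psi(e^{i\theta}\cdot\bb{z})$ over $\theta$ is psh and invariant, and substituting it for $\psi$ changes none of the expectations. Almost everywhere,
\[
f_j\circ u_j=\int_0^{\infty}\ind_{\{f_j\circ u_j>s\}}\,\rd s,\qquad\psi=\int_0^{\infty}(1-\ind_{\{\psi\leq s\}})\,\rd s,\qquad v=\int_0^{\infty}(1-\ind_{\{v\leq s\}})\,\rd s.
\]
Each set in braces is admissible up to a null set; note that $\emptyset$ and $\CC^d$ are admissible. For finite intersections $K,L$ of admissible sets, \eqref{eq:main} implies that
\[
\gamma_d(K\cap L^{\complement})\leq\gamma_d(K)\,\gamma_d(L^{\complement}),\qquad\gamma_d(K^{\complement}\cap L^{\complement})\geq\gamma_d(K^{\complement})\,\gamma_d(L^{\complement}).
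\]
By induction, it also implies that $\gamma_d(\bigcap_jK_j)\geq\prod_j\gamma_d(K_j)$ for admissible $K_1,\ldots,K_q$. Integrating these three inequalities over the levels and using Tonelli's theorem proves (i) and (ii).

For (iii), let $\bb{Y}=\EE[\bb{Z}\mid\bb{Z}_{\mathcal{J}}]$. This vector is independent of $\bb{Z}^{\circ}$, and $h(\bb{Z})=h(\bb{Y})$. Its law is invariant under the circle action because of the assumption on $\Sigma$. Hence
\[
\EE[h(\bb{Z})\psi(\bb{Z})]=\EE\left[h(\bb{Y})\,\frac{1}{2\pi}\int_0^{2\pi}\psi(\bb{Z}^{\circ}+e^{i\theta}\cdot\bb{Y})\,\rd\theta\right]\geq\EE[h(\bb{Y})]\,\EE[\psi(\bb{Z}^{\circ})],
\]
where we used the subharmonicity of $\lambda\mapsto\psi(\bb{Z}^{\circ}+\lambda\cdot\bb{Y})$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:products}]
In Theorem~\ref{thm:mixed}, take $u_j=\log|P_j|$, $f_j(x)=e^{-2\nu_jx}$ and $\psi=\exp(\sum_i2\eta_i\log|Q_i|)$. Part (ii) is the upper bound. Part (iii) gives the lower bound $\EE[h(\bb{Z})]\,\EE[\psi(\bb{Z}^{\circ})]$, and the first inequality in (i) factorizes its first term. For the second term, write $\bb{Z}^{\circ}=A\bb{Z}$, where the matrix $A$ commutes with the circle action. Every subproduct of the functions $|Q_i(A\bb{z})|^{2\eta_i}$ is a nonnegative element of $\PSH$, so the second inequality in (i) can be applied repeatedly.
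\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:groups}]
A positive circle becomes diagonal after a unitary change of coordinates, so Theorem~\ref{thm:main} shows that (c) implies (a).

If $P$ is a nonconstant $G$-invariant polynomial, then $u=\mathrm{Re}\,P$ and $v=-\mathrm{Re}\,P$ are $G$-invariant and psh. The sets $\{u\leq-1\}$ and $\{v\leq-1\}$ are disjoint and have nonempty interiors. Thus (a) implies (b).

Finally, suppose that (c) fails. Let $\mathfrak{h}$ be the real vector space of Hermitian matrices $A$ such that $e^{i\theta A}\in G$ for all $\theta$. Then $\mathfrak{h}$ contains no positive definite matrix $A$. Otherwise, the closure of $\{e^{i\theta A}\}$ would be a torus in $G$; as the generators of closed circles are dense in the Lie algebra of a torus, a perturbation of $A$ would generate a positive circle.

Separating $\mathfrak{h}$ from the open cone of positive definite matrices, we obtain $R\succeq0$, $R\neq0$, with $\tr(RA)=0$ for all $A\in\mathfrak{h}$. There is then a nonzero $X\in\CC^{d\times n}$ such that
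\begin{equation}\label{eq:KN}
\tr(X^*AX)=0,\qquad A\in\mathfrak{h}.
\end{equation}
If $n\geq d$, take $X$ with $XX^*=R$. If the identity component $G^0$ is abelian, use an orthonormal basis in which $\mathfrak{h}$ is diagonal, and take $X$ with first column $(R_{jj}^{1/2})_{j}$ and zeros elsewhere.

Condition \eqref{eq:KN} says that $X$ is a critical point of the norm on its orbit under the complexification of $G^0$. By the theorem of \citet{KN}, this orbit is closed. Disjoint closed orbits of a reductive group are separated by invariant polynomials \citep[Corollary~1.2]{MFK}, so some $G^0$-invariant polynomial $P$ has $P(X)\neq P(0)$. The product of the translates of $P$ by the finite group $G/G^0$ is nonconstant and $G$-invariant. Hence (b) fails.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:lemmas}

The first lemma relates an average over $\mathbb{S}^3$ to the value at a single point.

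\begin{lemma}\label{lem:sphere}
If $g$ is smooth on $\CC^2$ and $g(e^{i\theta}\omega)=g(\omega)$ for all $\theta$ and $\omega$, then
\[
\int\left(g+\omega_1\frac{\partial g}{\partial\omega_1}+\omega_2\frac{\partial g}{\partial\omega_2}\right)\rd\sigma=g(1,0)+\int\frac{1}{\bar{\omega}_2}\frac{\partial g}{\partial\omega_2}\,\rd\sigma.
\]
\end{lemma}

\begin{proof}
Let $\chi(x,y)$ be the average of $g$ over the torus $\{|\omega_1|^2=x,\,|\omega_2|^2=y\}$. It is smooth for $x,y>0$ and continuous for $x,y\geq0$, and $\chi(1,0)=g(1,0)$ by invariance. The torus averages of $\omega_1\partial g/\partial\omega_1$, $\omega_2\partial g/\partial\omega_2$ and $\bar{\omega}_2^{-1}\partial g/\partial\omega_2$ are $x\chi_x$, $y\chi_y$ and $\chi_y$, respectively. Under $\sigma$, the variable $x$ is uniform on $[0,1]$ and $y=1-x$. The difference of the two integrals in the statement is therefore
\[
\int_0^1(\chi+x\chi_x-x\chi_y)(x,1-x)\,\rd x=\int_0^1\frac{\rd}{\rd x}\{x\chi(x,1-x)\}\,\rd x=\chi(1,0).\qedhere
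\]
\end{proof}

The second lemma is a differential form of the determinant monotonicity used by \citet{Royen}.

\begin{lemma}\label{lem:trace}
Let $R$ be Hermitian, let $S=\left[\begin{smallmatrix}I&R\\R&I\end{smallmatrix}\right]$ be positive definite, and let $H=S^{-1}$. If $D\succeq0$ is block diagonal for the same partition, then
\[
\tr\left[(H^2-H)\{S-(H+D)^{-1}\}\right]\geq0.
\]
\end{lemma}

\begin{proof}
By continuity, assume that $D\succ0$. Then $S-(H+D)^{-1}=S(S+D^{-1})^{-1}S$ and $S(H^2-H)S=I-S$, so the trace equals $\tr[(I-S)(S+D^{-1})^{-1}]$. Let $P$ and $Q$ be the diagonal blocks of $S+D^{-1}$. The upper right block of $(S+D^{-1})^{-1}$ is $-P^{-1}R(Q-RP^{-1}R)^{-1}$. Hence the trace equals
\[
2\tr\left[RP^{-1}R\,(Q-RP^{-1}R)^{-1}\right],
\]
which is twice the trace of a product of two nonnegative definite matrices.
\end{proof}

The third lemma reduces admissible sets to smooth weights.

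\begin{lemma}\label{lem:approximation}
The indicator of every admissible set belongs to $\mathcal{F}$.
\end{lemma}

\begin{proof}
We first show that $e^{-W}\in\mathcal{F}$ for every smooth nonnegative $W\in\PSH$. Let $\kappa$ be a smooth convex function on $\R$ with $\kappa(x)=\max(x,0)$ for $|x|\geq1$. Then $\kappa\geq0$, and $(x,y)\mapsto x+\kappa(y-x)$ is convex and nondecreasing in each variable. Given $\rho>0$, let $Q(\bb{z})=b(|\bb{z}|^2-\rho^2)-1$, with $b>0$ so large that $Q\geq W+1$ for $\rho+1\leq|\bb{z}|\leq\rho+2$. Define
\[
U_{\rho}=W+\kappa(Q-W)\quad\text{for }|\bb{z}|\leq\rho+2,\qquad U_{\rho}=Q\quad\text{for }|\bb{z}|\geq\rho+1.
\]
The two definitions agree on the overlap. The function $U_{\rho}$ is a nonnegative psh element of $\mathcal{E}$, and it equals $W$ for $|\bb{z}|\leq\rho$. Letting $\rho\to\infty$ gives $e^{-W}\in\mathcal{F}$.

Convolution with radial mollifiers preserves invariance, nonnegativity and plurisubharmonicity, and it converges pointwise on psh functions. So $e^{-W}\in\mathcal{F}$ for every nonnegative $W\in\PSH$. Taking $W=l\max(u-a,0)$ with $l\to\infty$ gives $\ind_{\{u\leq a\}}\in\mathcal{F}$. Finally, $\ind_{\{u<a\}}=\lim_l\ind_{\{u\leq a-1/l\}}$.
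\end{proof}

The last lemma is needed only for the equality case. It uses the following form of the $L^2$ estimate of \citet{Hormander}. Suppose that $\varphi$ is smooth on $\CC^d$ with $\mathcal{L}\varphi\succeq I_d$, and that a smooth $\chi\in L^2(e^{-\varphi})$ is orthogonal to all the entire functions in $L^2(e^{-\varphi})$. Then
\begin{equation}\label{eq:Hormander}
\int|\chi|^2e^{-\varphi}\,\rd\bb{z}\leq\int\sum_{j=1}^d\left|\frac{\partial\chi}{\partial\bar{z}_j}\right|^2e^{-\varphi}\,\rd\bb{z}.
\end{equation}

\begin{lemma}\label{lem:rigidity}
Let $f\in\mathcal{F}$, and let $\bb{v}$ belong to the span $\mathcal{V}_k$ of the coordinate vectors of weight $k$. Then $\int(|\bb{v}|^2-|\bb{z}^*\bb{v}|^2)f\,\rd\gamma_d\geq0$. If equality holds, then $f$ is almost everywhere invariant under translations by $\CC\bb{v}$.
\end{lemma}

\begin{proof}
Let $\mathcal{H}$ be the space of smooth complex functions $\chi$, with derivatives of polynomial growth, such that $\chi(e^{i\theta}\cdot\bb{z})=e^{-ik\theta}\chi(\bb{z})$. For an entire function $P$, the average of $e^{ik\theta}P(e^{i\theta}\cdot\bb{z})$ over $\theta$ is zero. Hence, with respect to any invariant weight, the square-integrable elements of $\mathcal{H}$ are orthogonal to the square-integrable entire functions. By \eqref{eq:Hormander} with $\varphi=|\bb{z}|^2+U$, the Hermitian form
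\[
\mathcal{Q}(\chi,\chi')=\int\left(\sum_{j=1}^d\frac{\partial\chi}{\partial\bar{z}_j}\,\overline{\frac{\partial\chi'}{\partial\bar{z}_j}}-\chi\,\overline{\chi'}\right)f\,\rd\gamma_d
\]
is nonnegative on $\mathcal{H}$ when $f=e^{-U}$, with $U\in\mathcal{E}$ nonnegative and psh. By passing to the limit, it is nonnegative for every $f\in\mathcal{F}$. The function $\chi_0(\bb{z})=\bb{z}^*\bb{v}$ lies in $\mathcal{H}$, and $\mathcal{Q}(\chi_0,\chi_0)$ is the integral in the statement. This proves the first assertion.

If $\mathcal{Q}(\chi_0,\chi_0)=0$, then the Cauchy--Schwarz inequality shows that the functional
\[
\ell(\chi)=\mathcal{Q}(\chi,\chi_0)=\pi^{-d}\int f\sum_{j=1}^d\bar{v}_j\frac{\partial}{\partial\bar{z}_j}\big(\chi e^{-|\bb{z}|^2}\big)\,\rd\bb{z}
\]
vanishes on $\mathcal{H}$. For an arbitrary $\chi\in C_c^{\infty}(\CC^d)$, put $\chi_{\theta}(\bb{z})=e^{ik\theta}\chi(e^{i\theta}\cdot\bb{z})$. The invariance of $f$ gives $\ell(\chi_{\theta})=\ell(\chi)$, and the average of $\chi_{\theta}$ over $\theta$ lies in $\mathcal{H}$. So $\ell(\chi)=0$, which means that $\sum_j\bar{v}_j\partial f/\partial\bar{z}_j=0$ in the sense of distributions. Since $f$ is real, its derivatives in the directions $\bb{v}$ and $i\bb{v}$ both vanish.
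\end{proof}

\end{document}
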